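# HOW MUCH STABILITY DOES LEARNING NEED? MINIMAX RATES FOR SELF-VALIDATING POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can remain stable at every step and still settle on a poor policy. For average-cost control with unbounded states, self-validating policy optimization (SVPO) converges almost surely to projected stationarity. That guarantee needs geometric drift of grade four, a SARSA contraction condition, and an actor update that is a gradient field. We remove these requirements, obtain convergence to the best policy in the certified family, and determine the optimal rate. Suppose a $d$-dimensional policy family decreases $L^m$ at speed $L^{m-\delta}$, costs grow like $L^r$, and log-policies have Lipschitz constant of order $L^\gamma$. For every $m>r+\delta$, we give a model-free algorithm that uses one trajectory and plays only certified policies. Almost surely, the policy played at time $t$ has gap $\widetilde O(t^{-\kappa})$ and the realized regret is $\widetilde O(t^{1-\kappa})$, where $\kappa=\min\{1/2,\,(m-r-\delta)/(m+d(\gamma+\delta/2))\}$. Lower bounds match both rates up to logarithms. The theory also covers input-saturated LQR and queues with heavy-tailed arrivals, whose certificates are only polynomial.

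## 1 Introduction

In continuing reinforcement learning (RL), the current policy determines the tails of the data from which the next policy is learned. With unbounded states, a rare excursion can carry much of the average cost. The same excursion can be very sensitive to the policy parameter, because it lasts long and visits states with large features. A stability certificate limits how often such excursions occur, so its strength should determine how fast one can learn.

Anonymous (2026) introduced graded certificates and a Gibbs policy family that satisfies them uniformly. Their main convergence result, Theorem 3, shows that the actor–critic SVPO approaches the projected stationary points of a potential whose existence is assumed. Their global-optimality corollary further assumes that this potential equals the average cost and satisfies a Polyak–Łojasiewicz inequality. Neither result has a rate. Related global guarantees for unbounded states use value oracles or a generative model (Grosof et al., 2024; Murthy et al., 2024; Lu & Chen, 2026). We ask what a certified family allows one to learn from a single trajectory.

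The answer is the exponent

$$\kappa=\min\Big\{\frac12,\ \frac{m-\rho}{m+\sigma d}\Big\},\qquad \rho=r+\delta,\qquad \sigma=\gamma+\frac\delta2. \tag{1}$$

Informally, an excursion reaches Lyapunov level $\ell$ with probability $\ell^{-m}$ and stays there for $\ell^\delta$ steps. It costs $\ell^\rho$, and its actions distinguish parameters at distance $\ell^{-\sigma}$. Finding an improvement of size $\ell^{\rho-m}$ can therefore require $\ell^{\sigma d}$ trials of $\ell^m$ steps each.

We attain this exponent with a new update rule, *certified multilevel elimination* (CME), which applies to the same policy family and the same physical cost as SVPO.

| | Anonymous (2026), Theorem 3 | Theorem 2 below |
|---|---|---|
| Drift | geometric | geometric or polynomial |
| Grade | at least 4 | any $m>r+\delta$; grade 1 suffices in their setting |
| Further hypotheses | weighted-norm Lipschitz kernels, SARSA contraction, interior critic equilibrium, gradient field | none of these |
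| Limit | projected stationarity of a potential | minimum average cost in the family |
| Rate | none | minimax up to logarithms |

The paper has three contributions.

1. **Global convergence of the played policy.** CME attains the gap $\widetilde O(t^{-\kappa})$ almost surely at every step, including exploratory steps, together with regret $\widetilde O(t^{1-\kappa})$ (Theorem 2).
2. **The statistical value of a certificate grade.** No learner improves either exponent, for any admissible $(m,\delta,r,\gamma,d)$ (Theorem 3). In particular, the square-root rate is attainable up to logarithms exactly when $m\ge2\rho+\sigma d$.
3. **Certificates without geometric drift.** Gibbs policies remain certified under polynomial drift and vanishing action coverage (Proposition 1). This includes the saturated LQR that Anonymous (2026) identify as lying outside their theory.

## 2 Preliminaries and Problem Formulation

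### 2.1 General MDP with Average Cost

Let $(\mathcal X,\mathcal A,\mathsf P,c)$ be an MDP with Polish state and action spaces. All maps are measurable. Policies are indexed by a compact set $U\subset\mathbb R^d$ and have positive densities $\pi_u(a\mid x)$ with respect to a probability measure $\nu$. Write $\mathsf P_u$ for the induced state kernel, and $\mathbb P^u_\xi,\mathbb E^u_\xi$ for the law and expectation of a trajectory with initial state or distribution $\xi$. Define

$$J(u)=\lim_{T\to\infty}\frac1T\,\mathbb E^u_x\sum_{t<T}c(X_t,A_t),\qquad J_*=\inf_{u\in U}J(u).$$

Under our assumptions the limit exists, does not depend on $x$, and is continuous in $u$.

The main example is the SVPO family. With the temperature absorbed into the coefficients, it is

$$\pi_u(a\mid x)\propto\exp\{-w_u(x,a)-\eta_u\phi(x,a)\},\qquad \eta_u\ge\eta_0>0. \tag{2}$$

Here $\phi\ge0$ is the certificate feature, and $s(x,a)=\phi(x,a)-\inf_{a'}\phi(x,a')$ is its excess load.

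### 2.2 Certified Policy Families

Fix $L:\mathcal X\to[1,\infty)$ and a set $\mathcal C=\{L\le R\}$.

**Assumption 1 (Certificate of grade $m$).** *There are $m>\delta\ge0$, $c_0>0$ and $0\le b<\infty$ such that, for all $u\in U$,*

$$\mathsf P_uL^m\le L^m-c_0L^{m-\delta}+b\,\mathbb I_{\mathcal C}. \tag{3}$$

Geometric drift is the case $\delta=0$. The grade need not be an integer.

**Assumption 2 (Growth).** *There are $r,\gamma>0$, $C_1<\infty$ and a function $1\le G\le C_1L^\gamma$ such that*

$$|c(x,a)|\le C_1L(x)^r,\qquad |\log\pi_u(a\mid x)-\log\pi_v(a\mid x)|\le G(x)|u-v|.$$

By (3), the return time $\tau=\min\{t\ge1:X_t\in\mathcal C\}$ is almost surely finite. Let $\bar{\mathsf P}_u(x,\cdot)=\mathbb P^u_x(X_\tau\in\cdot)$ be the kernel of successive visits to $\mathcal C$.

**Assumption 3 (Minorization).** *There are $n_*\ge1$, $\epsilon_0>0$ and probability measures $\varphi_u$ such that $\bar{\mathsf P}_u^{\,n_*}(x,\cdot)\ge\epsilon_0\varphi_u$ for all $x\in\mathcal C$ and $u\in U$.*

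A common one-step minorization of $\mathsf P_u$ on $\mathcal C$ implies this condition with $n_*=1$. We write $\bar\mu_u$ for the invariant law of $\bar{\mathsf P}_u$.

The learner knows the policy family, $\mathcal C$ and $G$. It observes states, actions and costs, and it cannot reset the system. We take $X_0\in\mathcal C$. From any other state, one first plays a fixed policy until it reaches $\mathcal C$, which leaves all almost-sure conclusions unchanged.

## 3 Algorithm Design

CME evaluates common excursions with many samples from a few policies. It evaluates rare, sensitive excursions with a few samples from many policies.

### 3.1 Multilevel Evaluation on Excursions

An *excursion* runs from one visit to $\mathcal C$ to the next. Its outcome and sensitivity are

$$Y=\Big(\sum_{t<\tau}c(X_t,A_t),\ \tau\Big)\in\mathbb R^2,\qquad S=\Big(\sum_{t<\tau}G(X_t)^2\Big)^{1/2}.$$

Put $H(u)=(N(u),D(u))=\mathbb E^u_{\bar\mu_u}Y$. Theorem 1 shows that $J=N/D$.

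An *episode* consists of $K$ consecutive excursions, and its outcome $Y$ is that of the last excursion. Let $F_\lambda$ be the event that all $K$ sensitivities are at most $\lambda$. Let $W_{u,v}=\prod_t\pi_u(A_t\mid X_t)/\pi_v(A_t\mid X_t)$ be the likelihood ratio of the whole episode.

Phase $k$ uses $K=k^2$ and levels $j=0,\dots,j_k$, with

$$\lambda_j=\omega_k2^j,\qquad n_j=2^{k-jd},\qquad F^j=F_{\lambda_j},\qquad E^j=F^j\setminus F^{j-1},\qquad F^{-1}=\emptyset.$$

The sequences $\omega_k$ and $j_k$ are specified in (6). Different levels use different behavior policies, so their episodes have different initial laws. We therefore work with the conditional means $\mathbb E^u[Y\mid F^j]$, which forget the initial law (Lemma 1). They satisfy

$$\mathbb E^u[Y\mid F^j]=\Big(1-\frac{q_j}{p_j}\Big)\mathbb E^u[Y\mid F^{j-1}]+\frac{y_j}{p_j},\qquad (y_j,q_j,p_j)=\mathbb E^u\big(Y\mathbb I_{E^j},\mathbb I_{E^j},\mathbb I_{F^j}\big), \tag{4}$$

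with the first term omitted at $j=0$.

At level $j$, take $K$ groups of $n_j$ episodes generated by a parameter $v$ with $|u-v|\le1/(K\lambda_j)$. Average $\min\{W_{u,v},e^2\}\,(Y\mathbb I_{E^j},\mathbb I_{E^j},\mathbb I_{F^j})$ within each group. Let $(\hat y_j,\hat q_j,\hat p_j)$ be the coordinatewise median of the averages, with $\hat p_j$ raised to $1/2$ if it is smaller. Set

$$\hat H_{-1}=0,\qquad \hat H_j=\Big(1-\frac{\hat q_j}{\hat p_j}\Big)_+\hat H_{j-1}+\frac{\hat y_j}{\hat p_j}. \tag{5}$$

Writing $\hat H_{j_k}=(\hat N,\hat D)$, we estimate $J(u)$ by $\hat J_k(u)=\hat N/\max\{\hat D,1\}$.

### 3.2 Online Elimination with an Audit

The *cells* of phase $k$ are the nonempty intersections of $U$ with the half-open grid cubes of side $8^{-k}$. Each cell $Q$ has a fixed representative $u_Q\in Q$. CME maintains an active union of cells $U_k$ and plays only parameters in it.

Elimination can discard the optimum with positive probability. To repair this without playing discarded policies, CME also computes a coarse *audit* $\tilde J_k$ at every representative $u$, active or not.

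The audit reuses the level-zero groups of one behavior parameter $v$ and keeps only the last $K'=\lceil\log k\rceil$ excursions of each episode. Let $W'_{u,v}$ be their likelihood ratio, and let $F'$ be the event that their sensitivities are all at most $k^{1/4}$. Let $(\tilde N,\tilde D)$ be the coordinatewise median of the group averages of $W'_{u,v}Y\mathbb I_{F'}$. Then $\tilde J_k(u)=\tilde N/\max\{\tilde D,1\}$.

**Algorithm 1: Certified Multilevel Elimination**

*Input:* a first phase $k_0\ge3$ and sequences $\omega_k,j_k,\varepsilon_k$. Set $U_{k_0}=U$. For $k=k_0,k_0+1,\dots$:

1. Let $V$ be the set of representatives of the phase-$k$ cells in $U_k$. For each $j\le j_k$, choose a maximal $1/(K\lambda_j)$-separated subset $V_j\subset V$.
2. For each $j$ and $v\in V_j$, play $\pi_v$ for $2Kn_j$ consecutive episodes. Retain the even-numbered ones as $K$ groups of size $n_j$.
3. Compute $\hat J_k$ on $V$, using a nearest point of $V_j$ at level $j$. Let $\hat u_k$ minimize it. Compute the audit $\tilde J_k$.
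4. If $\min_V\tilde J_k>\min_Q\tilde J_k(u_Q)+1/\log k$, where $Q$ ranges over all cells, reset $U_{k+1}=U$.
5. Otherwise, let $U_{k+1}$ be the union of the active cells with $\hat J_k(u_Q)\le\hat J_k(\hat u_k)+2\varepsilon_k$.

We analyze two schedules:

$$\begin{array}{llll}\text{tuned:}&\omega_k=k^{3\sigma/m},&j_k=\lfloor(1-\kappa)k/d\rfloor,&\varepsilon_k=k^42^{-\kappa k};\\[2pt] \text{exponent-free:}&\omega_k=2^{\sqrt k},&j_k=\lfloor k/d\rfloor,&\varepsilon_k=1/k.\end{array} \tag{6}$$

Neither schedule uses a time horizon or the constants $c_0,b,n_*,\epsilon_0$.

## 4 Stability and Convergence Guarantees

We first derive excursion bounds from the certificate. We then analyze CME and show that its rates are optimal.

**Assumptions.** Theorems 1 and 2 and Lemmas 1–3 use Assumptions 1–3 with $m>\rho$. The constants $C<\infty$, $c'>0$ and $\theta\in(0,1)$ may change between occurrences. They depend only on $U$ and on the constants and exponents in those assumptions. Appendix A collects standard tools, and Appendices B–E contain the proofs.

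### 4.1 Certificates and System Stability

**Proposition 1 (Polynomial certificates for Gibbs policies).** *Consider the family (2), with $0\le\delta<\min\{1,m\}$. Suppose $\sup_a\mathsf PL^m(x,a)$ is bounded on sublevel sets of $L$. Suppose also that, as $L(x)\to\infty$ and uniformly in $a$ and $u$:*

1. *$\mathsf PL^m(x,a)\le L^m-c_1L^{m-\delta}+c_2L^{m-1}s(x,a)$ for some $c_1,c_2>0$;*
2. *$\sup_aw_u(x,a)-\inf_aw_u(x,a)=o(L^{1-\delta})$;*
3. *$-\log\nu\{a:s(x,a)\le\beta L^{1-\delta}\}=o(L^{1-\delta})$ for every $\beta>0$.*

*Then Assumption 1 holds for all sufficiently large $R$.*

**Theorem 1 (The certificate controls excursions).**

*(a) For one excursion from any $x\in\mathcal C$, and all $u\in U$ and $\lambda>0$,*

$$\mathbb E^u_x|Y|^{m/\rho}\le C,\qquad \mathbb P^u_x(S>\lambda)\le C\lambda^{-m/\sigma}. \tag{7}$$

*(b) From every initial state, $J(u)=N(u)/D(u)$.*

*(c) Let a learner play $\pi_{u_t}$ at time $t$ and change its parameter only at visits to $\mathcal C$. Let $\mathrm{sw}(t)$ count the changes before time $t$, let $T_n$ be the end of excursion $n$, and put $p=\min\{2,m/\rho\}$. There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C$ such that, for all $n\ge1$ and $t\ge2$,*

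$$T_n\le\Xi n,\qquad \Big|\sum_{i<t}\big(c(X_i,A_i)-J(u_i)\big)\Big|\le\Xi\,t^{1/p}\log^2t+C\,\mathrm{sw}(t). \tag{8}$$

### 4.2 Algorithmic Guarantees of CME

**Lemma 1 (Forgetting under conditioning).** *Let $\lambda\in(0,\infty]$ satisfy $\sup_{x\in\mathcal C}\mathbb P^u_x(F_\lambda^c)\le\epsilon_0/4$. For any initial laws $\xi,\xi'$ on $\mathcal C$,*

$$\big|\mathbb E^u_\xi[Y\mid F_\lambda]-\mathbb E^u_{\xi'}[Y\mid F_\lambda]\big|\le C\theta^K.$$

*In particular, $|\mathbb E^u_\xi Y-H(u)|\le C\theta^K$.*

**Lemma 2 (Likelihood ratios).** *If $|u-v|\le1/(K\lambda)$, then $\mathbb P^u_\xi(F_\lambda\cap\{W_{u,v}>e^2\})\le e^{-K}$ for every initial law $\xi$ on $\mathcal C$.*

**Lemma 3 (Accuracy of a phase).** *The function $J$ is continuous. Under either schedule, conditionally on the past, phase $k$ satisfies both of the following with probability at least $1-Ce^{-c'k^2}$:*

$$\sup_{u\in Q}|\hat J_k(u_Q)-J(u)|\le Ck^32^{-\kappa k}\quad\text{for every active cell }Q,$$

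$$\sup_{u\in Q}|\tilde J_k(u_Q)-J(u)|\le Ck^{-c'}\quad\text{for every cell }Q.$$

**Theorem 2 (Global convergence of CME).** *Let $u_t$ be the parameter played by Algorithm 1 at time $t$.*

*(a) Under the tuned schedule, there are $B=B(m,\delta,r,\gamma,d)$ and an almost surely finite $M$ such that, for all $t\ge2$,*

$$J(u_t)-J_*\le M\,t^{-\kappa}\log^Bt,\qquad \Big|\sum_{i<t}c(X_i,A_i)-tJ_*\Big|\le M\,t^{1-\kappa}\log^Bt. \tag{9}$$

*(b) For each $\alpha\in(0,1)$ there are $k_0$ and $M_\alpha$, depending only on $\alpha$, $U$ and the constants and exponents in the assumptions, such that (9) holds for all $t\ge2$ with $M=M_\alpha$ with probability at least $1-\alpha$.*

*(c) Under the exponent-free schedule, almost surely $J(u_t)\to J_*$, and the latest recommendation $\hat u_k$ available at time $t$ has gap at most $t^{-\kappa+o(1)}$.*

Compactness and continuity give $\operatorname{dist}(u_t,\arg\min J)\to0$ almost surely. If $U$ is convex and $J$ is continuously differentiable, it follows that $|u_t-\Gamma_U(u_t-\nabla J(u_t))|\to0$, where $\Gamma_U$ is Euclidean projection. This is projected stationarity for the physical cost itself.

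**Corollary 1 (The SVPO setting).** *Suppose Assumptions 1–5 and 8 of Anonymous (2026) hold at a grade $m\ge1$, with task growth exponent $r<1$ (written $q/k$ there). Suppose the parameter sets are compact and convex and $|\nabla_uw_u|\le C(1+L^r)$. For a fixed certificate coefficient, Theorem 2 holds with*

$$\kappa=\min\Big\{\frac12,\ \frac{m-r}{m+rd}\Big\}>0.$$

*If the coefficient is also optimized, replace $rd$ by $d+1$. When the family contains an average-cost optimal policy, $J(u_t)$ converges almost surely to the optimal cost of the MDP.*

### 4.3 Matching Lower Bounds

**Theorem 3 (The exponent is optimal).** *Fix $d\ge1$, $r,\gamma>0$, $\delta\ge0$ and $m\ge\rho$, and let $U=[-1,1]^d$. There are constants in Assumptions 1–3 and $B'<\infty$, all independent of $T$, for which the following holds for all large $T$. Consider any learner that takes $T$ arbitrary actions and outputs $\hat u\in U$.*

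*(a) On some instance satisfying the assumptions, $J(\hat u)-J_*\ge T^{-\kappa}\log^{-B'}T$ with probability at least $1/3$.*

*(b) On some such instance, $\sum_{t<T}c(X_t,A_t)-TJ_*\ge T^{1-\kappa}\log^{-B'}T$ with probability at least $1/3$.*

*The instances have known nonnegative costs and Gibbs energies that are affine in $u$.*

Theorems 2(b) and 3 determine both minimax rates up to logarithms. At $m=\rho$ we have $\kappa=0$, so the condition $m>\rho$ is necessary for a polynomial rate.

## 5 Examples

We use the family (2) with $w_u$ linear in $u$ and a fixed coefficient $\eta>0$. Appendix E verifies the assumptions for the last two examples.

### 5.1 Switched LTI Systems

Anonymous (2026, Appendix D.2) verify their system assumptions at every grade for a scalar switched system with Gaussian noise. Corollary 1 with $m\ge r(d+2)$ gives the gap $\widetilde O(t^{-1/2})$ and regret $\widetilde O(\sqrt t)$.

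### 5.2 Input-Saturated LQR

Their second system has quadratic cost, actions $a\in[-1,1]$, and next state $(x_1+a/4,\ 0.9x_2)$ plus nondegenerate centered Gaussian noise. Its actor features are quadratic polynomials in $(x,a)$. They observe that both geometric drift and uniform action coverage fail for their quartic certificate. The same certificate satisfies Proposition 1 with $\delta=1/4$ at every integer grade. Theorem 2 therefore applies with $\kappa=1/2$.

### 5.3 Unbounded Queueing Systems

Let $X_{t+1}=(X_t+Z_t-D_{A_t})_+$ on $\mathbb Z_+^n$, with finitely many service vectors $D_a\in\mathbb Z_+^n$ and cost $\|x\|_1$. The arrivals $Z_t\in\mathbb Z_+^n$ are i.i.d., vanish with positive probability, and have a finite moment of order $q>2$. Their mean lies strictly below a convex combination of the $D_a$ in every coordinate.

Take the MaxWeight load $\phi(x,a)=\max_{a'}\langle x,D_{a'}\rangle-\langle x,D_a\rangle$ and actor features of order $(1+|x|)^g$, with $0<g<1$. Then Theorem 2 holds with

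$$\kappa=\min\Big\{\frac12,\ \frac{q-2}{q+d(g+1/2)}\Big\}.$$

Thus any arrival moment above two gives global convergence at a polynomial rate. Theorem 3 concerns the full class in Section 2, and we do not claim that this exponent is optimal for queues alone.

## 6 Related Work

The closest work is Anonymous (2026), from which we take graded certificates, the family (2), and the free-energy comparison used for Proposition 1. Earlier **actor–critic and policy-gradient** analyses on unbounded spaces give stationarity along a subsequence under geometric drift (Konda & Tsitsiklis, 2003), or local convergence near a nondegenerate optimum (Comte et al., 2025). The latter work permits unstable policies, which our certificate excludes. **Natural policy gradient** has global guarantees on countable spaces when action values are exact or supplied with a prescribed error (Grosof et al., 2024; Murthy et al., 2024). Our bounds count every transition used for evaluation.

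Lu & Chen (2026) prove **minimax bounds under Lyapunov stability** for countable MDPs with bounded rewards, geometric drift and a generative model. They allocate samples by Lyapunov shell, and their lower bounds also use rare jumps to high levels. Their benchmark is a nonparametric class of stable policies, so neither result contains the other. Ours allows one trajectory, general states, unbounded costs and polynomial drift.

**Importance-sampling policy search** attains square-root regret with resets, bounded returns and bounded Rényi divergences (Papini et al., 2019; Metelli et al., 2021). Our assumptions provide none of these. Likelihood ratios over regenerative cycles appear in Glynn & L'Ecuyer (1995).

CME also uses several established devices:

- multilevel Monte Carlo for parametric integrals (Heinrich, 2001);
- truncated importance weights (Ionides, 2008);
- median-of-means estimation under heavy tails (see Bubeck et al., 2013);
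- successive elimination (Even-Dar et al., 2006), whose high-probability last-iterate guarantees were studied by Liu et al. (2024).

The proofs adapt the concavity argument of Jarner & Roberts (2002) and the contraction method for conditioned chains (see Champagnat & Villemonais, 2016). The new elements are the exponent (1), its lower bound, and their attainment on one trajectory through the recursion (5) and the audit.

## 7 Conclusion

The grade of a certificate, together with the growth exponents and the dimension, determines how quickly a certified family can be optimized. CME attains the optimal rate both for the policies it plays and for the cost it pays.

These guarantees concern a new algorithm without a critic. They do not show that the SVPO recursion converges under weaker hypotheses. CME needs the set $\mathcal C$, and its computation and logarithmic overhead grow exponentially in $d$. Theorem 3 shows that, at a fixed grade, a sample exponent linear in $d$ is unavoidable. The optimal logarithmic factors remain open.

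## A Technical Tools

Total variation distance means $\sup_E|\mu(E)-\mu'(E)|$. We use four standard facts.

**Contraction.** The Dobrushin coefficient of a kernel is the supremum of the total variation distances between its rows. It is submultiplicative. Assumption 3 therefore gives a unique invariant law $\bar\mu_u$ and

$$\|\xi\bar{\mathsf P}_u^{\,n}-\bar\mu_u\|_{\rm TV}\le(1-\epsilon_0)^{\lfloor n/n_*\rfloor}\le C\theta^n. \tag{10}$$

**Martingale moments.** For martingale differences $\zeta_i$ and $1<p\le2$, the inequalities of von Bahr & Esseen (1965) and Doob give

$$\mathbb E\max_{l\le n}\Big|\sum_{i\le l}\zeta_i\Big|^p\le C_p\sum_{i\le n}\mathbb E|\zeta_i|^p. \tag{11}$$

**Hoeffding's lemma.** If $|Z|\le h$, then $\mathbb Ee^{zZ}\le\exp(z\,\mathbb EZ+z^2h^2/2)$ for every real $z$.

**Medians.** Suppose $K$ independent real estimates each have mean absolute error at most $\varepsilon$. Their median has error at most $4\varepsilon$ except with probability $e^{-K/8}$. This follows from Markov's inequality for each estimate and Hoeffding's inequality for the number of failures.

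## B Proofs of the Certificate Results

### B.1 Proof of Proposition 1

The law $\pi_u(\cdot\mid x)$ minimizes $\int(w_u+\eta_us)\,d\pi+\mathrm{KL}(\pi\|\nu)$. Compare it with $\nu$ conditioned on $E=\{s\le\beta L^{1-\delta}\}$, and drop its own nonnegative KL term. This gives

$$\int s\,d\pi_u\le\beta L^{1-\delta}+\frac{\sup_aw_u-\inf_aw_u-\log\nu(E)}{\eta_0}.$$

Take $\beta=c_1/(4c_2)$. By conditions 2 and 3, the right side is at most $c_1L^{1-\delta}/(2c_2)$ for large $L$. Averaging condition 1 gives (3) with $c_0=c_1/2$ outside a sublevel set. Boundedness on that set supplies $b$. □

### B.2 Proof of Theorem 1

**Part (a).** For $0<\beta\le m$, Jensen's inequality and $(1+y)^{\beta/m}\le1+\beta y/m$ turn (3) into

$$\mathsf P_uL^\beta\le L^\beta-(\beta c_0/m)L^{\beta-\delta}+b\,\mathbb I_{\mathcal C}.$$

Among the times before $\tau$, only time zero can be spent in $\mathcal C$. Summing up to $\tau\wedge n$ and letting $n\to\infty$ yields

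$$\mathbb E^u_x\sum_{t<\tau}L(X_t)^{\beta-\delta}\le C_\beta L(x)^\beta\qquad(x\in\mathcal X). \tag{12}$$

For $\alpha>0$, write $\Sigma_\alpha=\sum_{t<\tau}L(X_t)^\alpha$ and $\chi=\alpha+\delta$. If $\chi\le m$, we claim that

$$\mathbb E^u_x\Sigma_\alpha^z\le C_zL(x)^{z\chi}\qquad(0<z\le m/\chi,\ x\in\mathcal X). \tag{13}$$

For $z\le1$, this follows from (12) and Jensen's inequality. For $z>1$, convexity and telescoping give

$$\Sigma_\alpha^z\le z\sum_{t<\tau}L(X_t)^\alpha\Big(\sum_{t\le i<\tau}L(X_i)^\alpha\Big)^{z-1}.$$

By the Markov property and (13) at $z-1$, the expectation is at most $C\,\mathbb E^u_x\sum_{t<\tau}L(X_t)^{z\chi-\delta}$. Now (12) with $\beta=z\chi$ proves (13) by induction on $\lceil z\rceil$.

Next we show that, for every $\alpha>0$, $x\in\mathcal C$ and $\ell>0$,

$$\mathbb P^u_x(\Sigma_\alpha>\ell^\chi)\le C\ell^{-m}. \tag{14}$$

If $\chi\le m$, use (13) with $z=m/\chi$. Suppose $\chi>m$. The process $(L(X_{t\wedge\tau})^m)_{t\ge1}$ is a nonnegative supermartingale with initial mean at most $R^m+b$, and $L(X_0)\le R$. Hence $\max_{t<\tau}L(X_t)>\ell$ has probability at most $C\ell^{-m}$. On the complementary event, $\Sigma_\alpha\le\ell^{\chi-m}\Sigma_{m-\delta}$. Markov's inequality and (12) give (14).

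Finally, $|Y|\le C\Sigma_r$ and $S^2\le C\Sigma_{2\gamma}$. The corresponding values of $\chi$ are $\rho<m$ and $2\sigma$. Thus (13) and (14) prove (7).

**Parts (b) and (c).** Put $\bar J=N/D$, which is bounded because $D\ge1$ and $|H|\le C$. We first prove (8) with $\bar J$ in place of $J$. Write $Y=(Y^c,Y^\tau)$ and define, on $\mathcal C$,

$$f_u(x)=\mathbb E^u_x[Y^c-\bar J(u)Y^\tau],\qquad \psi_u=\sum_{n\ge0}\bar{\mathsf P}_u^{\,n}f_u.$$

Since $f_u$ is bounded and $\bar\mu_u(f_u)=0$, (10) gives $|\psi_u|\le C$ and $f_u=\psi_u-\bar{\mathsf P}_u\psi_u$.

Let excursion $i$ use the parameter $v_i$, run from $\bar X_{i-1}$ to $\bar X_i$, and have outcome $Y_i$. Then

$$Y_i^c-\bar J(v_i)Y_i^\tau=\zeta_i+\psi_{v_i}(\bar X_{i-1})-\psi_{v_i}(\bar X_i), \tag{15}$$

where the $\zeta_i$ are martingale differences with $\mathbb E|\zeta_i|^p\le C$. Let $\zeta_i'$ be $Y_i^\tau$ minus its conditional mean, and let $\Sigma^{(i)}$ be the value of $\Sigma_r$ on excursion $i$. Set

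$$\Phi_n=\max_{l\le n}\Big(\Big|\sum_{i\le l}\zeta_i\Big|+\Big|\sum_{i\le l}\zeta_i'\Big|+\Sigma^{(l)}\Big).$$

By (11) and (13), $\mathbb E\Phi_n^p\le Cn$. Hence $\Xi_1^p=\sum_{l\ge0}(l+1)^{-2}2^{-l}\Phi_{2^l}^p$ has mean at most $C$, and

$$\Phi_n\le C\,\Xi_1n^{1/p}\log^2(n+1)\qquad(n\ge1).$$

Because $p>1$, we obtain $T_n\le Cn+\Phi_n\le C(1+\Xi_1)n$.

At most $t$ excursions start before time $t$. Sum (15) over the completed ones. The $\psi$ terms telescope while the parameter is unchanged, so they contribute at most $C(1+\mathrm{sw}(t))$. The martingale and the unfinished excursion contribute at most $C\Phi_t$. This proves (8) for $\bar J$, with $\Xi=C(1+\Xi_1)$.

For constant $u$, the empirical average cost therefore tends to $\bar J(u)$ almost surely. This holds from every $x$, since $\mathcal C$ is reached in finite time. Summing (3) gives

$$c_0\sum_{t<T}\mathbb E^u_xL(X_t)^{m-\delta}\le L(x)^m+bT.$$

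By Jensen's inequality, the empirical averages have bounded moments of order $(m-\delta)/r>1$. They are uniformly integrable, so $J=\bar J$. □

## C CME Convergence Proofs

### C.1 Proof of Lemma 1

Let $\bar X_0,\dots,\bar X_{K-1}$ be the starting states of the excursions. The event $F_\lambda$ is an intersection of conditions on individual excursions. Conditionally on it, $(\bar X_i)$ is therefore an inhomogeneous Markov chain whose transitions do not depend on the initial law. Given $\bar X_i=x$, its future is that of $K-i$ excursions from $x$, conditioned on all having sensitivity at most $\lambda$.

This last event has probability at least $1-\epsilon_0/4$, so conditioning on it changes a law by at most $\epsilon_0/4$ in total variation. Every $n_*$-step kernel of the conditioned chain thus has Dobrushin coefficient at most $1-\epsilon_0+2(\epsilon_0/4)=1-\epsilon_0/2$. The two conditional laws of $\bar X_{K-1}$ differ by at most $C\theta^K$.

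By (7), $|\mathbb E^u[Y\mid\bar X_{K-1}=x,F_\lambda]|\le C$ uniformly in $x$. This proves the first claim. The second is the case $\lambda=\infty$ and $\xi'=\bar\mu_u$. □

### C.2 Proof of Lemma 2

Put $h=1/(K\lambda)$ and $Z_t=\log[\pi_u(A_t\mid X_t)/\pi_v(A_t\mid X_t)]$. Work under $\mathbb P^u_\xi$ and condition on the history through $X_t$. Then $|Z_t|\le hG(X_t)$ and $\mathbb Ee^{-Z_t}=1$.

Hoeffding's lemma at $z=-1$ gives $\mathbb EZ_t\le h^2G(X_t)^2/2$. At $z=K$, it then gives $\mathbb Ee^{KZ_t}\le\exp(K^2h^2G(X_t)^2)$. Since $Kh=1/\lambda$, the process

$$\exp\Big(K\sum_{i<t}Z_i-\lambda^{-2}\sum_{i<t}G(X_i)^2\Big)$$

is a nonnegative supermartingale. Its value at the end of the episode has mean at most one. On $F_\lambda$ we have $\sum_iG(X_i)^2\le K\lambda^2$, so on $F_\lambda\cap\{W_{u,v}>e^2\}$ that value exceeds $e^K$. Markov's inequality completes the proof. □

### C.3 Proof of Lemma 3

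It suffices to treat large $k$, since enlarging $C$ makes the probability bound trivial for the others. Write

$$e_k=2^{-\kappa k},\qquad \ell_j=2^{j/\sigma},\qquad \ell_*=2^{k/(m+\sigma d)}.$$

Then $e_k=\max\{2^{-k/2},\ell_*^{\rho-m}\}$ and $n_j=2^k\ell_j^{-\sigma d}\ge1$. Checking the two endpoints gives

$$2^{-k}\ell^{\sigma d+2\rho-m}\le e_k^2\qquad(1\le\ell\le\ell_*). \tag{16}$$

Both schedules satisfy $1\le\omega_k=2^{o(k)}$ and $K\omega_k^{-m/\sigma}\to0$. Since $1-\kappa\ge\sigma d/(m+\sigma d)$, they also satisfy

$$\ell_*^\sigma/2\le\lambda_{j_k}\le\omega_k2^k. \tag{17}$$

**Step 1: tails and continuity.** Let $\ell=\lambda^{1/\sigma}$. Under any parameter and any initial law on $\mathcal C$, (7) and a union bound give $\mathbb P(F_\lambda^c)\le CK\ell^{-m}$. They also give

$$\mathbb P(|Y|\mathbb I_{F_\lambda^c}>y)\le CK\min\{\ell^{-m},y^{-m/\rho}\},\qquad \mathbb E|Y|\mathbb I_{F_\lambda^c}\le CK\ell^{\rho-m}, \tag{18}$$

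where the second bound integrates the first. In particular, Lemma 1 applies at every level for large $k$.

Episodes end almost surely under every parameter, and the densities are positive. Hence $\mathbb E^u_\xi f=\mathbb E^v_\xi[W_{u,v}f]$ for every $\mathbb P^u_\xi$-integrable function $f$ of an episode.

Suppose $|u-u'|\le\sqrt d\,8^{-k}$. Since $G\le G^2$, on $F^{j_k}$ we have

$$|\log W_{u,u'}|\le\sqrt d\,8^{-k}K\lambda_{j_k}^2\le C2^{-k/2}.$$

Change measure on $F^{j_k}$, and use (17)–(18) on its complement. Together with Lemma 1, this gives $|H(u)-H(u')|\le CKe_k$. Consequently,

$$|J(u)-J(u')|\le CKe_k. \tag{19}$$

This proves continuity and reduces both remaining claims to the representatives.

**Step 2: independent episodes.** The sampling schedule is fixed at the start of the phase. A volume bound gives

$$|V_j|\le C(K\omega_k2^j)^d, \tag{20}$$

so the phase has at most $2^{k+o(k)}$ episodes. Each retained episode follows a discarded one with the same parameter $v$. Given everything before that discarded episode, (10) puts the retained episode's law within $C\theta^K$ of $\mathbb P^v_{\bar\mu_v}$.

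Couple the retained episodes successively. At a total variation cost of $2^{k+o(k)}\theta^K\le Ce^{-c'k^2}$, we may assume that they are independent with these stationary laws.

**Step 3: one level.** Fix $u\in V$, a level $j$, and its behavior parameter $v$. Define $(y_j,q_j,p_j)$ by (4) with initial law $\bar\mu_v$. Note that $|Y|\ge1$ and that $E^j\subset(F^{j-1})^c$. Thus (18) for $j\ge1$, and (7) for $j=0$, give

$$p_j\ge3/4,\qquad |y_j|+q_j\le CK\ell_j^{\rho-m}. \tag{21}$$

By Lemma 2, (7) and Hölder's inequality, clipping the weight changes each expectation by at most $Ce^{-c'K}$.

Let $Z$ be any coordinate of $\min\{W_{u,v},e^2\}(Y\mathbb I_{E^j},\mathbb I_{E^j})$, and let $\bar Z$ be its average over one group. The same tail bounds give

$$\mathbb P(|Z|>y)\le CK\min\{\ell_j^{-m},y^{-m/\rho}\}.$$

We claim that $\mathbb E|\bar Z-\mathbb EZ|\le CKe_k$. If $\ell_j\ge\ell_*$, this follows from $2\mathbb E|Z|\le CK\ell_j^{\rho-m}$.

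If $\ell_j<\ell_*$, split $Z$ according to whether $|Z|>\ell_*^\rho$. The large part has mean absolute value at most $CK\ell_*^{\rho-m}\le CKe_k$. For the small part, integrate the tail and substitute $y=\ell^\rho$:

$$\frac{\mathbb E[Z^2\mathbb I_{\{|Z|\le\ell_*^\rho\}}]}{n_j}\le CK\,2^{-k}\ell_j^{\sigma d}\Big(\ell_j^{2\rho-m}+\int_{\ell_j}^{\ell_*}\ell^{2\rho-m}\frac{d\ell}{\ell}\Big)\le CKk\,e_k^2.$$

The last inequality uses $\ell_j\le\ell$, (16) and $\log\ell_*\le Ck$. Since $k\le K$, Cauchy–Schwarz proves the claim.

The group estimate of $p_j$ averages bounded variables, so its mean absolute deviation is at most $Cn_j^{-1/2}$. Moreover,

$$\ell_j^{\rho-m}n_j^{-1/2}\le e_k.$$

This follows from $n_j\ge1$ if $\ell_j\ge\ell_*$, and from (16) otherwise.

Apply the median bound to the at most $Ck8^{dk}$ scalar estimates. Raising $\hat p_j$ to $1/2$ cannot increase its error. With probability at least $1-Ce^{-c'k^2}$, all representatives in $V$ and all levels therefore satisfy

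$$|\hat y_j-y_j|+|\hat q_j-q_j|+(|y_j|+q_j)\,|\hat p_j-p_j|\le CKe_k. \tag{22}$$

**Step 4: combining levels.** Put $H_j=\mathbb E^u_{\bar\mu_u}[Y\mid F^j]$ and $H_{-1}=0$. These vectors are bounded by $C$. Use (4) with initial law $\bar\mu_v$, and apply Lemma 1 to both conditional means. This gives

$$\big|H_j-(1-q_j/p_j)H_{j-1}-y_j/p_j\big|\le C\theta^K.$$

The coefficient $(1-\hat q_j/\hat p_j)_+$ lies in $[0,1]$, and both $p_j$ and $\hat p_j$ are at least $1/2$. Comparing with (5) and using (22), we obtain

$$|\hat H_j-H_j|\le|\hat H_{j-1}-H_{j-1}|+CKe_k.$$

There are at most $k+1$ levels. Also, (17), (18) and Lemma 1 give $|H_{j_k}-H(u)|\le CKe_k$. Hence $|\hat H_{j_k}-H(u)|\le Ck^3e_k$. Since $D\ge1$,

$$|\hat J_k(u)-J(u)|\le|\hat N-N(u)|+|J(u)|\,|\hat D-D(u)|\le Ck^3e_k.$$

**Step 5: the audit.** Under the laws of Step 2, the last $K'$ excursions start from $\bar\mu_v$. Change measure, and apply (18) and the last claim of Lemma 1 to episodes of $K'$ excursions. The bias of $W'_{u,v}Y\mathbb I_{F'}$ as an estimate of $H(u)$ is at most

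$$C\theta^{K'}+CK'k^{-(m-\rho)/(4\sigma)}\le Ck^{-c'}.$$

On $F'$, we have $W'_{u,v}\le\exp(\operatorname{diam}(U)K'\sqrt k)=2^{o(k)}$. By (7) and (11), a group of $2^k$ samples has mean absolute deviation at most $2^{o(k)-k(1-1/p)}$. The median bound, a union bound over all representatives, and the ratio estimate in Step 4 complete the proof. □

### C.4 Proof of Theorem 2

By Lemma 3 and the Borel–Cantelli lemma, there is almost surely a finite $k_1$ such that both accuracy bounds hold in every phase $k\ge k_1$. Enlarge $k_1$ so that the two errors are at most $\varepsilon_k$ and $1/(2\log k)$.

**The audit recovers the optimum.** We claim that $\inf_{U_{k_2}}J=J_*$ for some $k_2\ge k_1$. Suppose not. Then no reset occurs in any phase $k\ge k_1$, so the active sets decrease. Hence $\inf_{U_k}J\ge J_*+g$ for all such $k$, where $g=\inf_{U_{k_1}}J-J_*>0$. The two audit minima then differ by at least $g-1/\log k$. This forces a reset once $g>2/\log k$, a contradiction.

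**The optimum then survives.** Suppose $k\ge k_1$ and $\inf_{U_k}J=J_*$. There are finitely many active cells, so one of them, $Q$, has $\inf_QJ=J_*$. Both audit minima are within $1/(2\log k)$ of $J_*$, and no reset occurs. Moreover,

$$\hat J_k(u_Q)\le J_*+\varepsilon_k\le\hat J_k(\hat u_k)+2\varepsilon_k,$$

so $Q$ survives. Every point of a surviving cell has cost at most $\hat J_k(\hat u_k)+3\varepsilon_k\le J_*+4\varepsilon_k$. By induction and Lemma 3, for all $k\ge k_2$,

$$\sup_{U_{k+1}}J-J_*\le4\varepsilon_k,\qquad J(\hat u_k)-J_*\le Ck^32^{-\kappa k}. \tag{23}$$

**From phases to time.** By (20), phase $k$ has between $2^k$ and $Ck^{2d+5}\omega_k^d2^k$ excursions. Theorem 1(c) shows that every time $t$ in phase $k+1$ satisfies

$$2^k\le t\le C\,\Xi\,k^{2d+5}\omega_{k+1}^d2^k. \tag{24}$$

At that time $u_t\in U_{k+1}$. Equations (23)–(24) give part (c), and also the first bound in (9) after phase $k_2$. Earlier times are absorbed into $M$, because $J$ is bounded and phase $k_2$ ends by time $C\,\Xi\,4^{k_2}$.

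**Realized cost.** Under the tuned schedule, (20) bounds the number of parameter changes in phase $k$ by $C(K\omega_k)^d2^{(1-\kappa)k}$. Thus $\mathrm{sw}(t)=\widetilde O(t^{1-\kappa})$. Since $m>\rho$,

$$\frac1p=\max\Big\{\frac12,\frac\rho m\Big\}\le\max\Big\{\frac12,\frac{\rho+\sigma d}{m+\sigma d}\Big\}=1-\kappa.$$

Sum the first bound in (9) over time and apply (8). This proves the second bound and completes part (a).

**Uniformity.** The resulting $M$ is bounded by an increasing function of $\Xi$ and $k_2$ that depends only on the constants listed in Section 4. Choose $k_0$ so large that the error bounds of Lemma 3 are below $\varepsilon_k$ and $1/(2\log k)$ for all $k\ge k_0$, and that $\sum_{k\ge k_0}Ce^{-c'k^2}\le\alpha/2$.

With probability at least $1-\alpha/2$, we may then take $k_1=k_2=k_0$, because $U_{k_0}=U$. Markov's inequality gives $\Xi\le2C/\alpha$ with probability at least $1-\alpha/2$. This proves part (b). □

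### C.5 Proof of Corollary 1

Under the stated hypotheses, Corollary 2 of Anonymous (2026), in the form of their equation 29, gives $\mathsf P_uL^m\le\lambda L^m+b\,\mathbb I_{\mathcal C_m}$ with common $\lambda<1$, $b$ and $\mathcal C_m$. Their Assumption 8 gives a common one-step minorization of the state–action kernels on a sublevel set $\mathcal C\supset\mathcal C_m$. Marginalizing the actions gives one for $\mathsf P_u$. Our Assumptions 1 and 3 follow, with $\delta=0$.

Their cost envelope gives the first bound in Assumption 2. If two Gibbs energies differ by at most $h$ at a state, their log-densities differ by at most $2h$. The derivative bound on $w_u$ therefore gives $\gamma=r$. When the certificate coefficient is an additional coordinate, their bound $\phi\le C(1+L)$ gives $\gamma=1$ in dimension $d+1$. Finally, $m\ge1>r=\rho$. □

## D Proof of Theorem 3

We treat the two terms in (1) separately. Both constructions satisfy the assumptions with $R=1$, $c_0=1-2^{-m}$, $b=2$, $C_1=4\sqrt d$, $n_*=1$ and $\epsilon_0=1/2$.

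### D.1 The Square-Root Term

Take states $\{0,1\}$, $L\equiv1$, cost $c(x,a)=x$, actions $a=\pm1$, and $\pi_u(a\mid x)\propto e^{u_1a}$. Consider the two kernels $\mathsf P^\pm(1\mid x,a)=1/2\pm\varepsilon a$, with $\varepsilon=1/(\sqrt T\log T)$. Then $J^\pm(u)=1/2\pm\varepsilon\tanh u_1$.

The KL divergence between the two observation laws is at most $CT\varepsilon^2\to0$. By Pinsker's inequality, the probabilities of $\{\hat u_1\ge0\}$ under $\mathsf P^+$ and of $\{\hat u_1<0\}$ under $\mathsf P^-$ sum to at least $1-o(1)$. Each event causes a gap of at least $\varepsilon\tanh1$ on its instance.

For regret, take $\varepsilon=0$. The costs after time zero are independent fair bits, so the regret exceeds $\sqrt T/\log T$ with probability tending to $1/2$. This proves the theorem when $\kappa=1/2$.

### D.2 The Rare-Excursion Term

We build a rarely entered corridor. Its first steps infer the parameter from the actions, and its last steps charge a cost unless that parameter lies in a hidden cube.

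**Construction.** For large $\ell$, put

$$g=\log\ell,\qquad h_\infty=g^2\ell^{-\gamma}<1,\qquad I=\lceil\log_2(\gamma g)\rceil,\qquad n=\lceil\ell^\delta\rceil,\qquad \Lambda=I+2n.$$

Let $h_i=h_\infty^{1-2^{-i}}$ for $0\le i\le I$, and $h_i=h_I$ for $i>I$. The choice of $I$ gives $h_\infty\le h_I\le e\,h_\infty$.

The action space is $[-2,2]^d$, with uniform base measure. The process starts at a hub $o$, where $L(o)=1$. The corridor has steps $i=0,\dots,\Lambda-1$, with Lyapunov values

$$L_i=\ell(1+\ell^{-\delta})^{\Lambda-1-i}.$$

Thus $\ell\le L_0\le e^42^I\ell\le C\ell g$. From the hub, the process enters the corridor with probability $p_\ell=L_0^{-m}$ and otherwise stays, whatever the action. It then passes through the steps in order and returns to the hub. A corridor state records the step and the actions $a_0,a_1,\dots$ taken since entry.

For $i<I+n$, define $y_i=z_i+h_ia_i$. Here $z_0=0$, $z_{i+1}=y_i$ for $i<I$, and $z_i=z_I$ for $i>I$. At these steps, the policy is

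$$\pi_u(a\mid x)\propto\exp\big\{-\ell^\gamma\big(h_i|a|^2/2-\langle a,u-z_i\rangle\big)\big\}.$$

At all other states it is uniform. Put $\hat z=n^{-1}\sum_{i=I}^{I+n-1}y_i$.

Partition $U$ into $N_\ell=\lfloor\ell^\sigma/g^2\rfloor^d$ congruent cubes. In the instance indexed by a cube $Q$, the transition after step $I+n-1$ sets a flag exactly when $\hat z\notin Q$. Each of the last $n$ steps costs $\ell^r$ if the flag is set. All other costs are zero. Only the transition that sets the flag depends on $Q$.

**The assumptions hold.** Convexity gives $(1+t)^{-m}\le1-c_0t$ on $[0,1]$. Since $L_i\ge\ell$,

$$L_{i+1}^m\le L_i^m(1-c_0\ell^{-\delta})\le L_i^m-c_0L_i^{m-\delta}.$$

At the last step, $1\le(\ell/2)^m\le\ell^m-c_0\ell^{m-\delta}$. At the hub, $\mathsf PL^m\le2$. So (3) holds for every action, with $\mathcal C=\{o\}$. Assumption 3 is immediate. The energy is $2\sqrt d\,\ell^\gamma$-Lipschitz in $u$, so Assumption 2 holds with $G=4\sqrt d\,L^\gamma$.

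The renewal–reward theorem gives

$$J(u)=\Delta\,\mathbb P^u(\hat z\notin Q),\qquad \Delta=\frac{p_\ell n\ell^r}{1+p_\ell\Lambda}\ge c'\ell^{\rho-m}g^{-m}. \tag{25}$$

Here $p_\ell\Lambda\to0$ because $m>\delta$.

**The corridor identifies the parameter.** Under $\pi_u$ and given the past, $y_i$ is a Gaussian $\mathcal N(u,h_i\ell^{-\gamma}\mathrm{Id})$ conditioned on $z_i+[-2h_i,2h_i]^d$. Generate it by rejection sampling, and let $\tilde y_i$ be the first proposal. These first proposals are independent. Except with probability at most $2d(I+n)e^{-g^2/2}=o(1)$, they all satisfy

$$\|\tilde y_i-u\|_\infty\le g\sqrt{h_i\ell^{-\gamma}}=\sqrt{h_ih_\infty}\le h_i. \tag{26}$$

On this event, we show by induction that $\|z_i-u\|_\infty\le h_i$ and that every first proposal is accepted. The bound holds at $i=0$ because $h_0=1$. If it holds at $i$, then (26) gives $\|\tilde y_i-z_i\|_\infty\le2h_i$, so $y_i=\tilde y_i$. For $i<I$, the identity $\sqrt{h_ih_\infty}=h_{i+1}$ gives the bound at $i+1$. For $i\ge I$, neither $z_i$ nor $h_i$ changes.

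Thus, with probability $1-o(1)$, $\hat z$ equals a Gaussian with mean $u$ and coordinate variance

$$h_I\ell^{-\gamma}/n\le e\,g^2\ell^{-2\sigma}.$$

Each cube has half-width at least $g^2\ell^{-\sigma}$. Taking $u$ to be the center of $Q$ shows that $J_*=o(\Delta)$, uniformly in $Q$.

**The learner misses the cube.** Choose $\ell=(T\log^{3d}T)^{1/(m+\sigma d)}$. Then

$$p_\ell T\to\infty,\qquad p_\ell T/N_\ell\to0.$$

Run the learner on the null instance, in which the flag is always set, and draw $Q$ uniformly and independently. With the same randomness, the run on instance $Q$ agrees with the null run unless some passage has $\hat z\in Q$. The expected number of passages is at most $p_\ell T$. Disagreement therefore has probability at most $p_\ell T/N_\ell=o(1)$.

The null output $\hat u$ is independent of $Q$, so $\mathbb P^{\hat u}(\hat z\in Q)$ has mean at most $1/N_\ell$. It is below $1/2$ with probability $1-o(1)$. By (25), with probability $1-o(1)$ the output on instance $Q$ has gap at least $\Delta/4$.

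For regret, consider the first $\lfloor T/2\rfloor$ trials at the hub. With probability $1-o(1)$, they produce between $p_\ell T/3$ and $p_\ell T$ entries. These passages occupy at most $p_\ell T\Lambda=o(T)$ steps, so they all finish before time $T$. If the two runs agree, each passage costs $n\ell^r$. The regret is then at least $T\Delta/3-TJ_*\ge T\Delta/4$.

Averaging over $Q$ yields a fixed instance on which both conclusions hold with probability $1-o(1)$. Finally, (25) gives $\Delta/4\ge T^{-(m-\rho)/(m+\sigma d)}\log^{-B'}T$ for a suitable $B'$. □

## E Verification of the Examples

### E.1 Input-Saturated LQR

Let $\|x\|_P^2=x_1^2+x_2^2/4$ and $L=1+\|x\|_P^4$. Put $y=(x_1+a/4,\ 0.9x_2)$ and $\phi=\|y\|_P^4$, and let $\nu$ be uniform. For integer $m$, the function $L^m$ is a polynomial of degree $4m$. Since the noise is centered and $a$ is bounded,

$$\mathsf PL^m(x,a)=(1+\phi)^m+O(L^{m-1/2}).$$

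An action $a=\pm1$ opposing $x_1$ gives

$$\|x\|_P^2-\|y\|_P^2=|x_1|/2-1/16+0.0475x_2^2\ge c'\|x\|_P$$

for large $x$. Hence $1+\min_a\phi\le L-c'L^{3/4}$. Since $1+\phi\le CL$, the mean value theorem yields

$$(1+\phi)^m\le L^m-c'L^{m-1/4}+CL^{m-1}s.$$

This proves condition 1 of Proposition 1 with $\delta=1/4$.

Quadratic actor features oscillate in $a$ by $O(L^{1/4})$. This gives condition 2, and Assumption 2 with $\gamma=1/4$ and $r=1/2$. The function $\phi$ is $O(L^{3/4})$-Lipschitz in $a$. For each $\beta>0$, the set $\{s\le\beta L^{3/4}\}$ therefore contains an interval of length bounded below, which gives condition 3. The Gaussian density gives a common one-step minorization on every sublevel set.

### E.2 Unbounded Queueing Systems

Take $L=1+|x|^2$, $m=q/2>1$ and uniform $\nu$, and put $\zeta=Z_0-D_a$. The positive part cannot increase the norm. The Hessian of $(1+|y|^2)^m$ has norm at most $C(1+|y|^2)^{m-1}$, and $1+|x+t\zeta|^2\le2L(x)(1+|\zeta|^2)$ for $t\in[0,1]$. Taylor's theorem and the arrival moment give

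$$\mathsf PL^m(x,a)\le L^m+2mL^{m-1}\langle x,\mathbb EZ_0-D_a\rangle+CL^{m-1}.$$

The load condition gives $\langle x,\mathbb EZ_0-D_a\rangle\le-c'\|x\|_1+s(x,a)$. Thus condition 1 of Proposition 1 holds with $\delta=1/2$. Condition 2 holds because the feature exponent satisfies $g<1$. Condition 3 holds because one of the finitely many actions has zero excess load. Assumption 2 holds with $r=1/2$ and $\gamma=g/2$.

The set $\mathcal C$ is finite, and all action probabilities on it are bounded below uniformly in $u$. Every queue is served by some action. A fixed number of steps without arrivals can therefore drive any state of $\mathcal C$ to zero and keep it there, without leaving $\mathcal C$. This has probability bounded below, which proves Assumption 3. Substituting $m=q/2$, $\rho=1$ and $\sigma=g/2+1/4$ into (1) gives the exponent in Section 5.3.
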